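\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{excont}{Example 1 (continued)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\SB}{\mathit{SB}}
\newcommand{\PoA}{\mathit{PoA}}
\newcommand{\MPoA}{\mathit{PoA}_{\mathrm{mean}}}

\begin{document}

\title{Tight Welfare Bounds for Bargaining in One-Way Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a one-way game, one of two players is unaffected by the other's action. Abeliuk, Berbeglia and Van Hentenryck bounded the price of anarchy of single-offer bargaining by a quantity that depends on the prior and can be arbitrarily large. They asked for better mechanisms and for an extension to many players. We give tight answers for finite games with nonnegative payoffs and independent private types, where outside options are equilibrium payoffs without payments. If the affected player posts her most profitable menu of rewards, the ratio of expected optimal welfare to expected welfare is at most $e/(e-1)$. No Bayes-Nash incentive-compatible, individually rational and budget-balanced mechanism guarantees a smaller constant. For the expectation of the ratio, the measure in the original theorem, the best guarantee is $(1+o(1))\ln H$, where $H$ bounds the affected player's largest payoff relative to the other player's. The same mechanism attains it. For $n$ players with arbitrary dependencies, the best worst-case ratio of expectations is $\Theta(n^{3/2}/\sqrt{\log n})$, and the lower bound already holds for acyclic dependencies.
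\end{abstract}

\section{Introduction}

When one agent's decision affects another, the affected party may pay to have the decision changed. With private information she faces two difficulties. She does not know what a change would cost the other agent, and she does not know what that agent would do if left alone. A laundry that offers a steel mill a reward for clean air may be paying for something it would have received for free.

Abeliuk, Berbeglia and Van Hentenryck \cite{abv} formalized such situations as \emph{one-way games}, motivated by the restoration of interdependent infrastructures. Player $A$'s payoff depends only on her own action, while player $B$'s depends on both actions. In their single-offer mechanism, $B$ proposes one action and offers a share of her gain from it. Their main theorem bounds the price of anarchy by
\begin{equation}\label{eq:old}
1+P\gamma+\frac{1-P}{\gamma},
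\end{equation}
where $\gamma$ is the best share for $B$ to offer for her favorite action and $P$ is the probability that $A$ accepts. This gives no guarantee over all priors, since $\gamma$ can be arbitrarily small. They asked whether another mechanism does better, and how efficient it is to let $B$ post an optimal or approximately optimal menu of rewards for all actions. They also asked about more players and about dependencies in both directions.

This paper answers these questions for finite games with nonnegative payoffs and independent types. Call a mechanism \emph{feasible} if it is Bayes-Nash incentive-compatible, interim individually rational and budget-balanced. Our main result is that the menu mechanism obtains a $1-1/e$ fraction of the optimal expected welfare in every two-player one-way game, and that no feasible mechanism guarantees more. A menu that earns an $\alpha$ fraction of $B$'s optimal profit obtains a $1-e^{-\alpha}$ fraction, which is also tight.

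These statements compare expected welfares, as the examples of \cite{abv} do. Bound (\ref{eq:old}) concerns the expectation of the ratio, and we settle this measure as well. The menu mechanism satisfies (\ref{eq:old}) with its own $\gamma$ and $P$. It also satisfies the bound $3+\ln\min\{1/\gamma,H\}$ whenever $B$'s largest payoff is at most $H\ge1$ times $A$'s. No feasible mechanism guarantees less than $(1-o(1))\ln H$.

Finally, we consider $n$ players with arbitrary dependencies, and any Bayes-Nash equilibrium as the outside option. The best worst-case ratio of expected welfares is then $\Theta(n^{3/2}/\sqrt{\log n})$. Cyclic dependencies cost at most a constant factor more than acyclic ones.

Section \ref{sec:games} presents the model and Section \ref{sec:related} discusses earlier work. Section \ref{sec:bn} proves the two-player lower bounds, and Section \ref{sec:menu} matches them. Section \ref{sec:multi} treats $n$ players.

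\section{One-Way Games}\label{sec:games}

Each player $i$ has a finite action set $\cS_i$ and a private type $\theta_i$ in a finite set $\Theta_i$. Types are drawn independently from commonly known distributions. An action profile $s\in\cS=\prod_i\cS_i$ gives player $i$ the payoff $u_i(s,\theta_i)\ge0$. Players are risk-neutral and have quasi-linear preferences. We fix a Bayes-Nash equilibrium $\sigma$ of the simultaneous game without payments, and write $o_i(\theta_i)$ for the expected payoff of type $\theta_i$ in it.

A \emph{one-way game} has two players $A$ and $B$, and $u_A$ does not depend on $B$'s action. For $s\in\cS_A$ we suppress types and write
\[
a(s)=u_A(s,\theta_A),\qquad b(s)=\max_{s_B}u_B((s,s_B),\theta_B),\qquad
\bar a=\max_s a(s),\qquad \bar b=\max_s b(s).
\]
The game is \emph{$H$-bounded}, for $H\ge1$, if $\bar b\le H\bar a$ at every type profile.

Consider a rule that maps type profiles to lotteries over $\cS$. Let $\SW(\theta)$ be its expected sum of payoffs at $\theta$, and let $\OPT(\theta)=\max_s\sum_iu_i(s,\theta_i)$. Their expectations over $\theta$ are denoted by $\SW$ and $\OPT$.

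\begin{defn}
The price of anarchy and the mean price of anarchy of the rule are
\[
\PoA=\frac{\OPT}{\SW},\qquad \MPoA=\E_\theta\left[\frac{\OPT(\theta)}{\SW(\theta)}\right],
\]
where $0/0$ is read as $1$.
\end{defn}

\noindent The second quantity is the Bayes-Nash price of anarchy of \cite{abv}. We use the following running example.

\begin{example}\label{ex:main}
Take integers $2\le K\le H$, and put $J=H+1-K$ and $\varepsilon=H^{-3}$. Player $A$ has actions $0$ and $1$. Player $B$ has one action and one type, with $b(0)=0$ and $b(1)=H$. Player $A$ has types $0,\dots,J$. Her payoffs $(a(0),a(1))$ are $(1-\varepsilon,1)$ for type $0$ and $(j,0)$ for type $j\ge1$. Her type is at most $j$ with probability $F_j=K/(H+1-j)$. The probabilities $f_j$ of the types therefore satisfy $f_0=K/(H+1)$ and
\begin{equation}\label{eq:pmf}
f_j=\frac{K}{(H+1-j)(H+2-j)},\qquad jf_j+F_{j-1}=(H+1)f_j\qquad(1\le j\le J).
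\end{equation}
The game is $H$-bounded and $\OPT(\theta)\ge H$. In the unique equilibrium, only type $0$ plays action $1$. The equilibrium welfare is
\begin{equation}\label{eq:nash}
f_0(H+1)+\sum_{j=0}^{J-1}(1-F_j)=H+1-K\sum_{l=K+1}^{H+1}\frac1l=H-K\ln\frac HK+O(1).
\end{equation}
\end{example}

\section{Related Work}\label{sec:related}

Bilateral trade \cite{ms} is a one-way game in which the default action, keeping the object, is commonly known. Dobzinski and Shaulker \cite{ds} proved that a take-it-or-leave-it offer by the buyer approximates welfare within $e/(e-1)$, even for correlated values. Lemma \ref{lem:alpha} extends their equal-revenue calculation to arbitrary action sets. It does so through the upper envelope used in the study of linear contracts \cite{drt}.

For bilateral trade with independent values, much better mechanisms exist. Liu, Qin and Wang \cite{lqw} showed that the best feasible mechanism obtains a fraction of about $0.888$ of the optimal welfare, and that this is tight. It also obtains half of the optimal gains from trade \cite{lqrw}, a result that Bergemann et al.\ \cite{bcwwx} extended to multidimensional additive markets. These models have a public no-trade outcome. Theorem \ref{th:lower} shows that neither guarantee extends to one-way games. The underlying effect was identified by Klibanoff and Morduch \cite{km}: private information and voluntary participation can prevent any improvement on the uncoordinated outcome. We determine the worst-case cost of this effect.

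With many players, the obstacles posed by holdouts and free riders are classical \cite{rob,mp}. Kleinberg and Yuan \cite{ky} showed that, under a boundedness condition on the distributions, the revenue from a single public project is an $\Omega(1/\sqrt n)$ fraction of its welfare. In Section \ref{sec:multi}, valuations are arbitrary and the status quo is itself a game. We replace players by fresh samples so that the others face an unchanged distribution. This idea comes from the surrogates of Hartline, Kleinberg and Malekian \cite{hkm} and the ghost bidders of Daskalakis et al.\ \cite{dflsv}. Lemma \ref{lem:auction} adapts the entry-fee auction of the latter paper.

\section{Bayesian-Nash Mechanisms}\label{sec:bn}

A direct mechanism maps reported types to a lottery over action profiles and transfers. As in \cite{abv}, a broker enforces the outcome, and the equilibrium without payments determines the outside options.

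\begin{defn}
A mechanism is incentive-compatible (IC) if truthful reporting is a Bayes-Nash equilibrium. It is individually rational (IR) if every type $\theta_i$ has expected utility at least $o_i(\theta_i)$. It is budget-balanced if the transfers always sum to zero. It is feasible if it has all three properties.
\end{defn}

\noindent Let $\SB$ be the largest expected welfare of a feasible mechanism. This is the value of a linear program, and it is attained. Playing $\sigma$ is feasible, so $\SB\ge\sum_i\E[o_i]$.

\subsection{Impossibility Result}

The impossibility theorem of \cite{abv} excludes full efficiency and uses private information on both sides. The next result is quantitative and needs private information on one side only.

\begin{theorem}\label{th:lower}
Consider the $H$-bounded games of Example \ref{ex:main} as $H\to\infty$.
\begin{enumerate}
\item If $K=\lceil H/e\rceil$, every feasible mechanism has $\PoA\ge e/(e-1)-o(1)$.
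\item If $J=\lfloor H/\ln H\rfloor$, every feasible mechanism has $\MPoA\ge(1-o(1))\ln H$.
\end{enumerate}
Both statements remain true if budget balance is relaxed to no deficit in expectation.
\end{theorem}

\begin{proof}
Let $x_j$ be the probability of action $1$ when $A$ reports $j$, and let $t_j$ be her expected receipt. For $j\ge1$, her gain over the outside option is $g_j=t_j-jx_j$. IR gives $g_J\ge0$, and IC gives $g_j\ge g_{j+1}+x_{j+1}$ for $1\le j<J$. Hence
\[
t_j\ge jx_j+\sum_{l>j}x_l\qquad(j\ge1).
\]
Type $0$ does not gain by reporting $1$, so $t_0\ge t_1-\varepsilon\ge\sum_{l\ge1}x_l-\varepsilon$. By (\ref{eq:pmf}),
\[
\sum_{j\ge0}f_jt_j\ \ge\ \sum_{j\ge1}(jf_j+F_{j-1})x_j-\varepsilon\ =\ (H+1)\sum_{j\ge1}f_jx_j-\varepsilon .
\]
Player $B$ finances these receipts and has outside option $f_0H$. Her IR constraint gives
\[
\sum_{j\ge0}f_jt_j\ \le\ H\sum_{j\ge0}f_jx_j-f_0H\ \le\ H\sum_{j\ge1}f_jx_j .
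\]
Together, the two inequalities yield $\sum_{j\ge1}f_jx_j\le\varepsilon$.

Type $0$ already acts efficiently in equilibrium, so the welfare exceeds (\ref{eq:nash}) by at most $H\varepsilon$. For $K=\lceil H/e\rceil$ it is thus at most $(1-1/e)H+O(1)$. This proves the first statement.

For $j\ge1$ we have $f_j\ge K/(H(H+1))$. Thus $Hx_j\le H\varepsilon/f_j\le1$, and the welfare at type $j$ is at most $j+1$. Therefore
\[
\MPoA\ \ge\ \sum_{j=1}^Jf_j\frac{H}{j+1}\ \ge\ \frac{K}{H+1}\sum_{j=1}^J\frac1{j+1},
\]
which is $(1-o(1))\ln H$ for $J=\lfloor H/\ln H\rfloor$.
\end{proof}

\noindent In the first family, the optimum exceeds the equilibrium welfare by about $H/e$, while a feasible mechanism adds at most $H^{-2}$. So no positive fraction of the gains from cooperation can be guaranteed in one-way games.

\section{Menu Mechanism}\label{sec:menu}

We now analyze the mechanism suggested in the closing section of \cite{abv}.
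\begin{enumerate}
\item Player $B$ announces a reward $p(s)\ge0$ for every $s\in\cS_A$.
\item Player $A$ selects an action $s$ that maximizes $a(s)+p(s)$. Ties go to the largest $b(s)-p(s)$.
\item Player $B$ plays her best response to $s$ and pays $p(s)$ to $A$.
\end{enumerate}
In this section we fix $\theta_B$ and take expectations over $\theta_A$ given $\theta_B$. Independence of the types is not used. The \emph{profit} $\Pi(p)$ is the expectation of $b(s)-p(s)$ at the selected action.

Replacing $p$ by $\min\{p,b\}$ does not lower the profit. Indeed, a type that selected an action with $p(s)\le b(s)$ still finds that action optimal, and any other type used to leave $B$ a negative amount. The tie-breaking rule makes $\Pi$ upper semicontinuous, so there is an optimal menu with $0\le p\le b$. The \emph{menu mechanism} is the direct mechanism that computes such a menu from $B$'s report and carries out the three steps on the reported types.

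\begin{proposition}\label{prop:feasible}
The menu mechanism is feasible. For player $A$, truthful reporting is dominant and individual rationality holds ex post.
\end{proposition}

\begin{proof}
The only transfer goes from $B$ to $A$. Player $A$ obtains her best option from a menu that she cannot influence, and it is worth at least $\bar a$. A false report by $B$ produces some menu $p'$, with ties and responses that suit the reported type. It earns her at most $\Pi(p')$. Finally, the zero menu lets $B$ respond optimally to a payoff-maximizing action of $A$, with ties in her favor, so $\Pi(0)\ge o_B$.
\end{proof}

\subsection{Price of Anarchy}

An optimal menu may be complicated. We only compare it with the proportional menus $xb$, for $x\in[0,1]$. Let $\Lambda=\max_x\Pi(xb)$.

\begin{lemma}\label{lem:alpha}
Let $0<\alpha\le1$. Every menu $p\ge0$ with $\Pi(p)\ge\alpha\Lambda$ has expected welfare at least $(1-e^{-\alpha})\,\E[\OPT(\theta)]$.
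\end{lemma}

\begin{proof}
The function $\varphi(x)=\E[\max_s(a(s)+xb(s))]$ is convex and piecewise linear. It satisfies $\varphi(0)=\E[\bar a]$ and $O:=\varphi(1)=\E[\OPT(\theta)]$. For $x<1$, its right derivative is the expected value of $b$ at the action selected under the menu $xb$. Thus $(1-x)\varphi'(x)=\Pi(xb)\le\Lambda$. Since $a\ge0$, we also have $\varphi'(x)\le\bar b\le O$ and $\Lambda\le O$.

Under $p$, player $A$ gets at least $\bar a$, so the expected welfare is at least $\varphi(0)+\alpha\Lambda$. If $\Lambda=0$, then $\varphi(0)=O$ and we are done. Otherwise, with $z=\Lambda/O\in(0,1]$,
\[
O-\varphi(0)\ \le\ \int_0^1\min\left\{O,\frac{\Lambda}{1-x}\right\}dx\ =\ O\,z(1-\ln z).
\]
The expected welfare is therefore at least $O\,[1-z(1-\alpha-\ln z)]$. The expression $z(1-\alpha-\ln z)$ is largest at $z=e^{-\alpha}$, where it equals $e^{-\alpha}$.
\end{proof}

\noindent This gives our main result.

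\begin{theorem}\label{th:main}
In every two-player one-way game, even with correlated types, the menu mechanism is feasible and has
\[
\PoA\le\frac{e}{e-1}\approx1.582 .
\]
For every smaller constant, there is a one-way game with independent types in which no feasible mechanism achieves that constant.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:feasible} and Lemma \ref{lem:alpha} with $\alpha=1$, and average over $\theta_B$. The second statement follows from Theorem \ref{th:lower}.
\end{proof}

\noindent Lemma \ref{lem:alpha} also covers a player who cannot compute an optimal menu. A search over the single parameter $x$ already gives the welfare guarantee $1-1/e$. Any menu with an $\alpha$ fraction of the optimal profit gives $1-e^{-\alpha}$, and the running example shows that this is tight.

\begin{excont}
Let $K=\lceil e^{-\alpha}H\rceil$, and change the payoffs of a $1-\alpha$ fraction of type $0$ to $(1,1-\varepsilon)$. No menu earns more than $\max_j(H-j)F_j=Hf_0$, and the zero menu earns $\alpha Hf_0$. By (\ref{eq:nash}), its welfare is
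\[
H-K\ln(H/K)-(1-\alpha)K+O(1)=(1-e^{-\alpha})H+O(1).
\]
\end{excont}

\subsection{Mean Price of Anarchy}

The mean price of anarchy is driven by type profiles with very low welfare. An optimal menu makes these rare. If $\bar b=0$ the outcome is efficient, so assume $\bar b>0$. Fix an action $s^\circ$ with $b(s^\circ)=\bar b$. Let $\gamma=p(s^\circ)/\bar b$ be the share that the mechanism offers for it, and let $P$ be the probability that $A$ selects it.

\begin{lemma}\label{lem:tail}
In the menu mechanism, $\Pr[\SW(\theta)<x\bar b]\le x/(1-x)$ for all $0<x<1/2$.
\end{lemma}

\begin{proof}
Suppose that the event has probability $q>0$. Both players have nonnegative utility, so on this event both utilities are below $x\bar b$. In particular $p(s^\circ)<x\bar b$. Raise $p(s^\circ)$ to $x\bar b$. On the event, $A$ now selects $s^\circ$, and $B$ gains at least $(1-2x)\bar b$. Off the event, either $A$ now selects $s^\circ$ and $B$ loses at most $x\bar b$, or $B$'s utility is unchanged. Optimality of $p$ gives $q(1-2x)\le(1-q)x$.
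\end{proof}

\begin{theorem}\label{th:mean}
In an $H$-bounded two-player one-way game, for every type of $B$ with $\bar b>0$, the menu mechanism satisfies
\[
\E\left[\frac{\OPT(\theta)}{\SW(\theta)}\right]\le
\min\left\{1+P\gamma+\frac{1-P}{\gamma},\ \ 3+\ln\frac1\gamma,\ \ 3+\ln H\right\},
\]
where the first two terms are omitted if $\gamma=0$. Consequently, the best worst-case $\MPoA$ of feasible mechanisms in $H$-bounded games is $(1+o(1))\ln H$.
\end{theorem}

\begin{proof}
Let $T=\min\{H,1/\gamma\}\ge1$. We always have $\OPT(\theta)\le\bar a+\bar b$ and $\SW(\theta)\ge\max\{\bar a,\gamma\bar b\}\ge\bar b/T$. We separate two cases, as in \cite{abv}. If $A$ selects $s^\circ$, then $\bar a\le a(s^\circ)+\gamma\bar b$ and the ratio is at most $1+\gamma$. Otherwise the ratio is at most $1+\bar b/\SW(\theta)$. Its expectation is thus at most
\[
1+P\gamma+\int_0^T\Pr\left[A\text{ does not select }s^\circ\text{ and }\bar b/\SW(\theta)>y\right]dy .
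\]
The integrand is at most $1-P$, which gives the first bound. For $y>2$ it is at most $1/(y-1)$ by Lemma \ref{lem:tail}. So the integral is at most $2(1-P)+\ln T$, which gives the other two bounds. The last statement follows by averaging over $\theta_B$ and applying Theorem \ref{th:lower}.
\end{proof}

\section{Multi-Player Mechanisms}\label{sec:multi}

We return to the general model of Section \ref{sec:games}, with $n\ge2$ players and independent types. A game is \emph{acyclic} if the players can be ordered so that no payoff depends on the action of a later player. The lower bound below uses acyclic games, while the upper bound allows all dependencies.

\subsection{Impossibility Result}

\begin{lemma}\label{lem:nlower}
There are acyclic $n$-player games with $\OPT/\SB=\Omega(n^{3/2}/\sqrt{\log n})$.
\end{lemma}

\begin{proof}
We may assume $m=\lfloor n/2\rfloor\ge2$. There are $m$ \emph{holdouts} and $m$ \emph{beneficiaries}; a leftover player has one action and payoff zero. Put
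\[
\lambda=8\sqrt{m\ln m},\qquad \lambda_j=\lambda\Big(2-\frac jm\Big),\qquad
\ell_j=\Big(1-\frac jm\Big)^2,\qquad q_j=1-\frac{\ell_j}{\ell_{j-1}}\le\frac{2}{m-j+1}.
\]
Holdout $j\in\{1,\dots,m\}$ either takes or leaves a resource. She \emph{wins} if she takes it and no earlier holdout does. With probability $q_j$ she is \emph{high} and values winning at $q_j\lambda_j$. Otherwise she is \emph{low} and values it at $0$. Each beneficiary $i$ has one action and a uniform type $\theta_i\in\{0,1\}$, which is her payoff if nobody takes the resource. All other payoffs are zero. Hence $\OPT\ge m/2$.

In the equilibrium $\sigma$, high types take and low types leave. Since $q_m=1$, there is always a first high holdout $I$, and $\Pr[I=j]=q_j\ell_{j-1}$. The equilibrium welfare is $\sum_jq_j^2\ell_{j-1}\lambda_j\le8\lambda/m$.

Consider a feasible mechanism, and let $x_j$ be the winning probability of the high type of holdout $j$. By IR, this type receives at least $q_j\lambda_j(\ell_{j-1}-x_j)$ in expectation. By IC, the low type receives no less. So the expected receipt of holdout $j$ is at least
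\[
\lambda_j\big(\Pr[I=j]-\Pr[j\text{ is high and wins}]\big).
\]
For beneficiary $i$, let $x^0,x^1$ be the probabilities that nobody takes under her two reports, and let $t^0,t^1$ be her expected receipts. IR gives $t^0\ge0$, and IC then gives $t^1\ge x^0-x^1$. So her expected receipt is at least $-\E[(2\theta_i-1)\one\{\text{nobody takes}\}]$.

Let $Z=\sum_i(2\theta_i-1)$, summed over the beneficiaries. Define $\Psi$ to be $\lambda_j$ if a high holdout $j$ wins, $0$ if a low holdout wins, and $Z$ if nobody takes. Budget balance gives $\E[\Psi-\lambda_I]\ge0$.

Let $\beta$ be the probability that $I$ does not win, and let $\eta=\Pr[Z>\lambda/2]$. Hoeffding's inequality gives $\eta\le m^{-8}$. The difference $\Psi-\lambda_I$ is zero if $I$ wins. It is at most $-\lambda/m$ if $I$ does not win and $Z\le\lambda/2$, and it never exceeds $m$. Therefore $(\beta-\eta)\lambda/m\le m\eta$, so $\beta\le2m^{-6}$. The expected welfare is at most
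\[
8\lambda/m+\beta\max\{m,2\lambda\}=O\big(\sqrt{(\ln m)/m}\big).\qedhere
\]
\end{proof}

\subsection{Mechanisms with Vetoes}

For the upper bound, fix a game, an equilibrium $\sigma$ and any number $w>\SB$. Put
\[
c=4w,\qquad L=2nc=8nw,\qquad m_i(\theta_i)=\max_su_i(s,\theta_i).
\]
Let $\mu_i$ be the distribution of $i$'s action under $\sigma$. Write $\bar u_i(s_i)$ for her expected payoff from action $s_i$ against $\mu_{-i}=\prod_{j\ne i}\mu_j$, suppressing her type. Then $o_i=\max_{s_i}\bar u_i(s_i)$, and $\sum_i\E[o_i]<w$.

We let the broker pay and collect money. The \emph{surplus} is the expected amount collected minus the expected amount paid. The next lemma is a standard conversion (see \cite{bn}).

\begin{lemma}\label{lem:balance}
Every IC and IR mechanism has surplus less than $w$. If its surplus is nonnegative, then every player's expected utility is less than $w$.
\end{lemma}

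\begin{proof}
Suppose that the surplus is $R\ge0$, and let $\tau_i(\theta_i)$ be the expected receipt for the report $\theta_i$. With indices modulo $n$, pay player $i$ instead
\[
\tau_i(\theta_i)-\tau_{i+1}(\theta_{i+1})+\E[\tau_{i+1}]+R/n .
\]
These transfers sum to zero. By independence, they raise the expected receipt for every report by $R/n$. The new mechanism is feasible, so its welfare is less than $w$. This welfare is $R$ plus the original expected utilities, all of which are nonnegative.
\end{proof}

We construct three mechanisms on a common pattern. Each player chooses one of finitely many \emph{roles}, one of which is \emph{veto}, and names an action. The broker's procedure has a parameter $\rho$, which assigns to each type a lottery over roles. In the \emph{intended play}, type $\theta_i$ draws her role from $\rho_i(\theta_i)$ and, independently, her named action from $\sigma_i(\theta_i)$.

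A \emph{stand-in} for $i$ from a set of roles is a fresh sample of her role and named action under the intended play, conditioned on the role being in that set. It is independent of her actual type and choices. In the \emph{fallback} profile, every player who vetoes plays her named action. Every other player plays the action of a stand-in from her non-veto roles. Under the intended play, the fallback actions are independent and have the laws $\mu_i$.

Each construction specifies a nonempty set of \emph{designated} roles for each type. Veto is never designated for a type with $o_i\le c$. We call $\rho$ \emph{admissible} if it uses only designated roles; players remain free to deviate to the other roles. For admissible $\rho$, Markov's inequality gives
\begin{equation}\label{eq:veto}
\sum_i\Pr[i\text{ vetoes}]\le\sum_i\Pr[o_i>c]\le\tfrac14 .
\end{equation}

\begin{lemma}\label{lem:fixed}
Suppose that the following hold for every admissible $\rho$ and every type $\theta_i$, when the other players follow the intended play.
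\begin{enumerate}
\item[(a)] The expected utility of each role and named action is continuous in $\rho$.
\item[(b)] In each role it is optimal to name any action in the support of $\sigma_i(\theta_i)$, and veto then yields $o_i(\theta_i)$.
\item[(c)] Some designated role is optimal among all roles.
\end{enumerate}
Then, for some admissible $\rho$, the direct mechanism that carries out the intended play on the reported types is IC and IR. It gives each type the utility of her best role.
\end{lemma}

\begin{proof}
The admissible parameters form a product of simplices. Map $\rho$ to the set of parameters that use only best designated roles under $\rho$. This correspondence has nonempty convex values, and its graph is closed by (a). Kakutani's theorem gives a fixed point. There, by (b) and (c), the intended play is optimal among all choices of role and action. A false report produces a lottery over such choices, which proves IC. The option to veto proves IR.
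\end{proof}

\noindent Condition (a) will hold in all three constructions, because every probability by which we divide is bounded away from zero over the admissible parameters.

\subsection{Three Mechanisms}

The first mechanism lets one player buy the right to choose the outcome. A purchase may be too rare to finance unconditional compensation. On the other hand, the absence of a purchase carries information about the buyer's action, and could change the others' best responses. A stand-in removes this information at a cost proportional to the probability of purchase.

\begin{lemma}\label{lem:heavy}
$\sum_i\E[(m_i-L)^+]\le L/4$.
\end{lemma}

\begin{proof}
Fix $i$. Her roles are \emph{veto}, \emph{lend}, and \emph{buy $s$} for each $s\in\cS$. The other players have the roles \emph{veto} and \emph{accept}. All roles are designated, except veto for types whose outside option is at most $c$.
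\begin{enumerate}
\item The broker draws a stand-in $g$ for $i$ from her non-veto roles, independently of the fallback. The round is \emph{special} if $i$ buys, or if $i$ vetoes and $g$ buys. Otherwise it is \emph{ordinary}.
\item In an ordinary round the named actions are played, with one exception. If $i$ lends and $g$ buys, then $i$ plays the named action of $g$ and receives $c$.
\item In a special round every player who accepts receives $c$. If anyone vetoes, the fallback is played. Otherwise the profile that $i$ buys is played, and she pays $L$.
\end{enumerate}
Split $\mu_i=\mu^{\rm veto}+\mu^{\rm lend}+\mu^{\rm buy}$ according to $i$'s role. Let $\nu$ be the probability that she does not veto, and let $\delta\nu$ be the probability that she buys. On ordinary rounds, her played action has the sub-probability law
\[
(1-\delta)\mu^{\rm veto}+(1-\delta)\mu^{\rm lend}+(1-\delta)\nu\cdot\mu^{\rm buy}/\nu=(1-\delta)\mu_i .
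\]
On special rounds, her fallback action has the sub-probability law
\[
\delta\mu^{\rm veto}+\delta\nu\cdot(\mu^{\rm lend}+\mu^{\rm buy})/\nu=\delta\mu_i .
\]
The kind of round does not depend on the other players. It follows that any player $j$, including $i$, obtains $\bar u_j(s_j)$ by vetoing and naming $s_j$. By accepting or lending she obtains $(1-\delta)\bar u_j(s_j)+\delta c$, plus a nonnegative term that does not depend on $s_j$. A buyer's named action is never used. This proves (b) and (c), and we take the mechanism given by Lemma \ref{lem:fixed}.

Let $\pi$ be the probability that no $j\ne i$ vetoes. By (\ref{eq:veto}), $\pi\ge\pi\nu\ge3/4$. The broker pays at most $nc\delta=L\delta/2$ and collects $L\delta\nu\pi$, so the surplus is nonnegative. Buying her favorite profile gives $i$ at least $\pi(m_i-L)$, and her utility is nonnegative. Lemma \ref{lem:balance} now gives $\frac34\E[(m_i-L)^+]<w$. Summing over $i$ yields at most $2nw=L/4$.
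\end{proof}

The second mechanism sells influence over the outcome. It reduces the problem to the welfare of the best fixed profile,
\[
X=\max_{s\in\cS}\sum_i\E[u_i(s,\theta_i)].
\]

\begin{lemma}\label{lem:auction}
$\OPT\le2X+(10+8\ln n)L$.
\end{lemma}

\begin{proof}
Let $s^*(\theta)$ maximize welfare, and consider the Clarke payments
\[
\max_s\sum_{j\ne i}u_j(s,\theta_j)-\sum_{j\ne i}u_j(s^*(\theta),\theta_j).
\]
Let $f_i$ denote the prior of player $i$. Against truthful opponents, let $V_i(\theta_i,y)$ be her expected payoff from reporting $y$, and let $C_i(y)$ be her expected payment. As usual, $V_i(\theta_i,y)-C_i(y)$ is maximized at $y=\theta_i$. Since payoffs are nonnegative, $0\le C_i(\theta_i)\le V_i(\theta_i,\theta_i)$. Define
\[
G_i(\theta_i)=\E_{y\sim f_i}[V_i(\theta_i,y)],\qquad
D_i(\theta_i)=\big(V_i(\theta_i,\theta_i)-C_i(\theta_i)-2G_i(\theta_i)\big)^+ .
\]
The sum $\sum_i\E[G_i]$ is the expected welfare of $s^*(\theta')$ for an independent profile $\theta'$, so it is at most $X$. Hence
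\begin{equation}\label{eq:split}
\OPT\le2X+\sum_i\E[C_i+D_i],\qquad\text{and}\qquad C_i+D_i\le m_i .
\end{equation}

Fix a fee $z\ge0$. The roles are \emph{veto}, \emph{bid $y$} for each $y\in\Theta_i$, and, only if $z>0$, \emph{pass}. For a type with $o_i\le c$ and $D_i\ge z$, only the truthful bid is designated. For other types we designate the truthful bid, pass if it is available, and veto if $o_i>c$.
\begin{enumerate}
\item Every player who does not veto receives $c$. If anyone vetoes, the fallback is played and the mechanism ends.
\item Each bid is \emph{honored} independently with probability $1/4$. A player with an honored bid $y$ pays $C_i(y)+z$, and $\hat\theta_i=y$. For every other player, $\hat\theta_i$ is drawn from the distribution $\hat f_i$ defined below.
\item The profile $s^*(\hat\theta)$ is played.
\end{enumerate}
Let $e_i(y)=\frac14\Pr[i\text{ bids }y\mid i\text{ does not veto}]$ under the intended play. Intended bids are truthful, so (\ref{eq:veto}) gives $e_i\le f_i/2$. Set
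\[
\hat f_i=\frac{f_i-e_i}{1-\sum_ye_i(y)}\le2f_i .
\]
Given that nobody vetoes, the $\hat\theta_i$ are then independent with laws $f_i$.

Vetoing and naming $s_i$ yields $\bar u_i(s_i)$, and named actions are unused in the other roles. This proves (b). The truthful bid is the best bid. Some non-veto role yields at least $c$, namely pass if $z>0$ and the truthful bid if $z=0$. If $D_i\ge z>0$, an honored truthful bid is worth at least $2G_i$ after payment, while a draw from $\hat f_i$ is worth at most $2G_i$. Bidding is then at least as good as passing. This proves (c).

In the mechanism given by Lemma \ref{lem:fixed}, the broker pays at most $L/2$. By Lemma \ref{lem:balance}, it collects at most $L/2+w\le L$. A bidder is charged with probability at least $\frac34\cdot\frac14\ge\frac18$. Thus, for every $z\ge0$,
\[
\sum_i\E\big[(C_i+z)\one\{o_i\le c,\ D_i\ge z\}\big]\le8L .
\]
The case $z=0$ gives $\sum_i\E[C_i\one\{o_i\le c\}]\le8L$. The cases $z>0$ give
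\[
\sum_i\E\big[\min\{D_i,L\}\one\{o_i\le c\}\big]\le\int_0^L\min\{n,8L/z\}\,dz\le L+8L\ln n .
\]
Finally, since $C_i+D_i\le m_i$,
\[
C_i+D_i\le(C_i+\min\{D_i,L\})\one\{o_i\le c\}+L\one\{o_i>c\}+(m_i-L)^+ .
\]
Take expectations, sum over $i$, and apply (\ref{eq:veto}), (\ref{eq:split}) and Lemma \ref{lem:heavy}.
\end{proof}

The third mechanism holds a vote on a fixed profile. It uses a threshold that may be reached only rarely, where each vote has more influence relative to the probability of passing. This gains the factor $\sqrt{\ln n}$. Types with very small outside options are compensated in advance, and the others only when the vote passes.

\begin{lemma}\label{lem:vote}
For all $n$ above an absolute constant, $X=O\big(L\sqrt{n/\ln n}\big)$.
\end{lemma}

\begin{proof}
Let $s^\circ$ attain $X$, and write $v_i=u_i(s^\circ,\theta_i)$. Put $k=n^{1/8}$ and $\varepsilon_i=w/k+2\E[o_i]$. Call a type \emph{cheap} if $o_i\le\varepsilon_i$. By Markov's inequality and $\sum_i\E[o_i]<w$,
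\begin{equation}\label{eq:cheap}
\Pr[i\text{ is cheap}]\ge\tfrac12,\qquad \sum_i\Pr[i\text{ is not cheap}]\le k,\qquad \sum_i\varepsilon_i\le L/k .
\end{equation}
Let $y_i=(\frac12\min\{v_i,L\}-o_i)^+$ for cheap types and $y_i=0$ for the others. Put $N(r)=\sum_i\Pr[y_i\ge r]$. We have $v_i\le2y_i+2o_i+L\one\{i\text{ is not cheap}\}+(m_i-L)^+$. With Lemma \ref{lem:heavy}, this gives
\[
X\le2\int_0^LN(r)\,dr+(k+1)L .
\]
We claim that, for $r>0$,
\begin{equation}\label{eq:claim}
N(r)\ge n^{2/5}\quad\Longrightarrow\quad r\sqrt{N(r)\ln n}\le160L .
\end{equation}
The claim implies the lemma, because it bounds the integral by
\[
Ln^{2/5}+\int_0^\infty\min\left\{n,\frac{(160L)^2}{r^2\ln n}\right\}dr=Ln^{2/5}+320L\sqrt{n/\ln n}.
\]
To prove it, fix $r$ with $N=N(r)\ge n^{2/5}$. Call a type \emph{keen} if $y_i\ge r$, and let $q_i$ be the probability that $i$ is keen. Put $h=\frac1{20}\sqrt{(\ln n)/N}$. For large $n$ we have $hk\le1/4$.

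\medskip\noindent\emph{The voting rule.}
Let $Y_i$ be independent Bernoulli variables with means $q_i$, and let $Y=\sum_iY_i$. Put $t_0=\lceil N-2\sqrt N\rceil$ and $t_1=\lceil N+\sqrt{N\ln n}\rceil$. Chebyshev's inequality gives $\Pr[Y\ge t_0]\ge3/4$, and Chernoff's bound gives $\Pr[Y\ge t_1]\le n^{-1/3}$. Let $t$ be the least integer $t\ge t_0$ with $\Pr[Y=t]\ge h\Pr[Y\ge t]$. It exists, because the largest value of $Y$ qualifies. By minimality, for large $n$,
\[
\Pr[Y\ge\min\{t,t_1\}]\ \ge\ \tfrac34(1-h)^{t_1-t_0}\ =\ n^{-1/20-o(1)}\ \ge\ n^{-1/10}.
\]
The $o(1)$ term is uniform over $N\ge n^{2/5}$. Hence $N/2\le t<t_1$ and $\delta:=\Pr[Y\ge t]\ge n^{-1/10}$. Define
\[
\kappa=\frac{h\delta}{\Pr[Y=t]}\in(0,1],\qquad \xi(Y)=\kappa\one\{Y\ge t\}+(1-\kappa)\delta .
\]
Then $\E[\xi]=\delta$. Changing $Y_i$ from $0$ to $1$ raises the conditional expectation of $\xi$ by $\Delta_i=\kappa\Pr[Y-Y_i=t-1]$. Since $q_i\Delta_i=\kappa\Pr[Y_i=1,Y=t]$,
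\begin{equation}\label{eq:influence}
\E[\xi(Y-Y_i)]=\delta-q_i\Delta_i\ge(1-h)\delta,\qquad \sum_iq_i\Delta_i=th\delta .
\end{equation}

\medskip\noindent\emph{The mechanism.}
The roles are \emph{veto}, \emph{keep}, \emph{no} and, only if $q_i>0$, \emph{yes}. Players in the last two roles are \emph{voters}. For keen types only yes is designated. For other cheap types only the voting roles are designated. For the remaining types all roles are designated, except veto when $o_i\le c$.
\begin{enumerate}
\item Each voter receives $\delta c+\varepsilon_i$. A no is recorded as the ballot $Y_i=0$. A yes is recorded as $Y_i=1$ with probability $q_i/\Pr[i\text{ says yes}\mid i\text{ votes}]$, computed under the intended play, and as $0$ otherwise. A voter with $Y_i=1$ pays $r\Delta_i$.
\item Each non-voter gets a fresh Bernoulli ballot with mean $q_i$. Independently, each player who keeps is marked as \emph{objecting} with probability $h$.
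\item The round is \emph{special} with probability $\xi(Y)$, and \emph{ordinary} otherwise.
\item In an ordinary round, non-voters play their named actions. Each voter plays the action of a stand-in from her voting roles.
\item In a special round, every player who keeps receives $c$. If anyone vetoes or objects, the fallback is played. Otherwise $s^\circ$ is played.
\end{enumerate}
The ratio in Step 1 is at most one, because all keen types say yes.

Under the intended play, a player's ballot has mean $q_i$ whether she vetoes, keeps or votes. A voter's named action is never used, and all stand-ins are fresh. Her ballot is therefore independent of the tuple consisting of her class (veto, keep or vote), her objection mark, her ordinary action and her fallback action. For any choice by player $i$, the kind of round is thus independent of these tuples for the other players. Their ordinary actions have law $\mu_{-i}$, and so do their fallback actions. By (\ref{eq:veto}) and (\ref{eq:cheap}), the probability $\pi_i$ that none of them vetoes or objects is at least $1-\frac14-hk\ge\frac12$.

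\medskip\noindent\emph{Incentives.}
Vetoing and naming $s_i$ yields $\bar u_i(s_i)$. Keeping yields
\[
(1-\delta)\bar u_i(s_i)+\delta\big(c+(1-h)\pi_iv_i+\omega\big),
\]
where $\omega$ is the expectation of her fallback payoff times the indicator that someone vetoes or objects. This term does not depend on $s_i$. It lies in $[0,o_i]$, since her stand-in is independent of the others' fallback actions. Thus (b) holds, and keeping is at least as good as vetoing when $o_i\le c$.

By (\ref{eq:influence}), voting no yields at least $\delta c+\varepsilon_i+(1-h)\delta\pi_iv_i$. For a cheap type, this is at least as good as keeping or vetoing. To a voter, a special round is worth at least $v_i/2$ and an ordinary round at most $o_i$. Having ballot $1$ instead of $0$ therefore changes her utility by at least $\Delta_i(v_i/2-o_i-r)$, which is nonnegative for keen types. This proves (c).

\medskip\noindent\emph{The budget.}
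In the mechanism given by Lemma \ref{lem:fixed}, the broker pays at most $n\delta c+\sum_i\varepsilon_i\le\delta L/2+L/k$. By (\ref{eq:cheap}) and (\ref{eq:influence}), it collects
\[
\sum_i\Pr[i\text{ votes}]\,q_i\,r\Delta_i\ \ge\ \tfrac12\,rth\delta\ \ge\ \frac{\delta}{80}\,r\sqrt{N\ln n}.
\]
The surplus is less than $w$ by Lemma \ref{lem:balance}. Since $1/k\le\delta$ and $w\le\delta L/2$, the amount collected is at most $2\delta L$. This proves (\ref{eq:claim}).
\end{proof}

\subsection{Price of Anarchy}

\begin{theorem}\label{th:multi}
There is an absolute constant $C$ with the following property. Take any finite game with $n\ge2$ players, nonnegative payoffs and independent private types, and any Bayes-Nash equilibrium as the outside option. Then some feasible mechanism has
\[
\PoA\le C\,\frac{n^{3/2}}{\sqrt{\ln n}} .
\]
The bound is tight up to the value of $C$, even for acyclic games.
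\end{theorem}

\begin{proof}
For large $n$, Lemmas \ref{lem:auction} and \ref{lem:vote} give $\OPT=O(L\sqrt{n/\ln n})$. For the finitely many remaining $n$, Lemma \ref{lem:heavy} gives $\OPT\le\sum_i\E[m_i]\le(n+\frac14)L$. Substitute $L=8nw$ and let $w$ decrease to $\SB$. Tightness is Lemma \ref{lem:nlower}.
\end{proof}

\section{Discussion}

For two-player one-way games, one posted menu is worst-case optimal among all feasible mechanisms. This holds exactly for the ratio of expected welfares, and to leading order in $H$ for the expected ratio. Counteroffers, randomization and longer protocols cannot improve these guarantees. The lower bound needs only that $B$ is unsure about $A$'s costs and about what $A$ would do unprompted.

The multi-player result has a different character. Its mechanisms rely on a fixed point, and we make no claim that they can be computed efficiently. They are individually rational only in the interim sense, and they need a broker who knows the priors and can enforce randomized actions. A simple decentralized protocol with the same guarantee would be of interest. The exact constant is also open for two players who affect each other: Theorem \ref{th:lower} and the proof of Theorem \ref{th:multi} place it between $e/(e-1)$ and $36$.

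\end{document}
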